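# Sparsifying the Average Basis: The Approximation Threshold of Weighted Sparsity under the Matching Property

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The work in a Simplex iteration depends on the number of non-zeros in the current basis. McCormick and Chang modelled the task of lowering this number by row operations as the Weighted Sparsity Problem (WSP), where the weight of a column stands for its likelihood of being basic. They proved WSP NP-Hard for arbitrary weights.

We determine how well WSP can be approximated when the weights really are the probabilities with which columns appear in a random basis. Under their non-degeneracy assumption, the Matching Property, one minimum cut per row gives a solution within a factor of 2. By a reduction from Min-UnCut, and a 2026 hardness theorem for that problem, no polynomial algorithm attains a smaller constant unless NP = RP. More generally, the threshold is exactly 1 + κ for weights lying between such probabilities and a bound κ ≥ 1.

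For the same weights, the guarantee extends to generic mixed matrices whose exact entries have bounded weight in each row. If whole rows have bounded weight, WSP can be solved exactly with no non-degeneracy assumption. Finally, under the Matching Property, the number of non-zeros in the densest basis can be minimized within a factor of 3.17.

## 0. Introduction

The constraints $Ax=b$ of a linear program can be replaced by $TAx=Tb$ for any non-singular $T$. The Simplex Algorithm spends much of its time on basis submatrices, so a good $T$ makes these sparse. Throughout, $A$ is a rational $m\times n$ matrix of rank $m$, and a *basis* is a set of $m$ independent columns. McCormick and Chang (1993) proposed the

**Weighted Sparsity Problem (WSP):** Given $A$ and rational weights $w\ge0$, find a non-singular $T$ minimizing
$$\mathrm{cost}(T)=\sum_j w_j\cdot(\text{number of non-zeros in column } j \text{ of } TA).$$

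With unit weights this is the Sparsity Problem (SP), which Hoffman and McCormick (1984) solved in polynomial time under a non-degeneracy assumption, the Matching Property (MP). McCormick and Chang showed that WSP is NP-Hard under (MP), even with at most three non-zeros per row and column. For the general case they suggested a heuristic without a guarantee.

Their weights were meant to be likelihoods of being basic, obtained for instance from a log of a Simplex run. Such weights are far from arbitrary. Let $P(A)$ be the convex hull of the incidence vectors of bases.

**Definition:** The weights $w$ are *realizable* if $w\in P(A)$. For $\kappa\ge1$, they are *κ-realizable* if some $p\in P(A)$ has $p_j\le w_j\le\kappa$ for all $j$.

Every log of bases gives realizable weights, and $\mathrm{cost}(T)$ is then the average number of non-zeros in a transformed basis. Realizable weights are 1-realizable. Any positive weights can be scaled to be κ-realizable for some κ.

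Our main result is that, under (MP) and assuming NP ≠ RP, the best polynomial-time approximation factor for κ-realizable weights is exactly $1+\kappa$. For realizable weights it is exactly 2. The table gives our results in the realizable case, together with a result on the worst basis. Here (MMP) is the analogue of (MP) for matrices in which some entries, such as small integers, are exact. The lower bounds assume NP ≠ RP and use the preprint result quoted as Theorem 1.4.

| Objective | Assumptions on $A$ | Polynomial algorithm | Lower bound |
|---|---|---|---|
| average basis | (MP) | factor 2, Thm 2.1 | 2, Thm 3.1 |
| average basis | (MMP), exact entries of bounded weight per row | factor 2, Thm 4.1(a) | 2, Thm 3.1 |
| average basis | rows of bounded weight | exact, Thm 4.1(b) | |
| worst basis | (MP) | factor 3.17, Thm 5.1 | 2 for listed bases, Thm 5.1 |

The third line covers all matrices with at most three non-zeros per row. Thus the case that McCormick and Chang proved hard becomes polynomial once the weights are realizable.

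For SP without (MP), Gottlieb and Neylon (2010) give a randomized $O(n/\log n)$-approximation. They rule out a factor $2^{\log^{1/2-o(1)}n}$ unless NP has quasi-polynomial algorithms. For WSP under (MP), the ratio of the extreme weights and the largest column count are trivial approximation factors. Neither is bounded for realizable weights, and we know of no earlier constant factor.

Section 1 collects the facts we need. Sections 2 and 3 prove the two halves of the main result. Section 4 treats exact entries, Section 5 treats the worst basis, and Section 6 lists open questions.

## 1. Review of Previous Results

For a row vector $t\in\mathbb R^m$, let $C(t)$ be the set of columns where $tA$ is non-zero, and put $\mathrm{wt}(t)=w(C(t))$. Then $\mathrm{cost}(T)$ is the sum of the weights of the rows of $T$. We write OPT for its minimum and $e_i$ for the $i$th unit vector. For a row set $U$, let $N(U)$ be the set of columns with a non-zero in $U$.

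**Matching Property (MP):** The rank of every submatrix of $A$ equals the size of a maximum matching in its pattern of non-zeros.

The following consequence of (MP) goes back, in essence, to McCormick (1983).

**Lemma 1.1:** Assume (MP). If $t\ne0$ has support $U$, then $|N(U)\setminus C(t)|\le|U|-1$.

**Proof:** Put $Z=N(U)\setminus C(t)$ and $\rho=\operatorname{rank}A_{UZ}$. Each row of $A_{UZ}$ is a combination of the others, so $\rho\le|U|-1$ and deleting one row preserves the rank. By (MP) and König's theorem, $\rho$ lines cover the non-zeros of $A_{UZ}$. None of these is a row, since deleting it would leave rank at most $\rho-1$. Every column of $A_{UZ}$ is non-zero, so $|Z|=\rho$. ∎

We need two ways of assembling a non-singular $T$. The first is Steinitz exchange. The second is the greedy method of Coleman and Pothen (1986), in the approximate form of Gottlieb and Neylon (2010).

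**Lemma 1.2:** Given finite sets $\mathcal C_1,\dots,\mathcal C_m$ with $e_i\in\operatorname{span}\mathcal C_i$, we can find in polynomial time a non-singular $T$ whose row $i$ lies in $\mathcal C_i$.

**Proof:** Start from the identity and treat $i=1,\dots,m$ in turn. Since $e_i$ lies outside the span of the other current rows, so does some member of $\mathcal C_i$. Substitute it for $e_i$. ∎

**Lemma 1.3:** Let $\mathcal C$ be a finite set of vectors. Suppose that every $t$ is spanned by the members of $\mathcal C$ of weight at most $\alpha\,\mathrm{wt}(t)$. Then choosing independent members greedily, lightest first, gives a $T$ with $\mathrm{cost}(T)\le\alpha\,\mathrm{OPT}$.

**Proof:** Let $\tau_1\le\dots\le\tau_m$ be the row weights of an optimal solution. The members of weight at most $\alpha\tau_r$ have rank at least $r$, so the $r$th choice weighs at most $\alpha\tau_r$. ∎

For a graph $G$, let $\mathrm{uncut}(G)$ be the least number of edges with equally labelled ends, over all labellings of its nodes by $\pm1$. Our approximation lower bounds use the following theorem as a black box.

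**Theorem 1.4 (OpenAI (2026), main theorem):** For every fixed integer $K\ge2$, given a simple unweighted graph $G$ and an integer $c\ge1$, it is NP-Hard to distinguish $\mathrm{uncut}(G)\le c$ from $\mathrm{uncut}(G)>Kc$.

Such gaps were previously known under the Unique Games Conjecture; see Khot, et al. (2007).

## 2. Minimum Cuts Solve WSP Within 1 + κ under (MP)

**Theorem 2.1:** Assume (MP), and let $w$ be κ-realizable. With $m$ minimum cut calculations and Gaussian elimination we can find a non-singular $T$ whose row $i$ has weight at most
$$(1+\kappa)\min\{\mathrm{wt}(t)\mid t_i\ne0\}$$
for every $i$. In particular, $\mathrm{cost}(T)\le(1+\kappa)\,\mathrm{OPT}$.

McCormick and Chang traced the difficulty of WSP to its one-row objective, which is a difference of two submodular functions. We bound that objective by a single submodular function.

Let $\mathcal V\subseteq\mathbb R^m$ be a subspace of dimension $d\ge1$, spanned by the rows of a $d\times m$ matrix $W$. Let $J$ be a maximum weight set of $d$ independent columns of $WA$, found greedily. We call the rows of $(WA_{\bullet J})^{-1}W$ the *reduced basis* of $\mathcal V$.

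**Lemma 2.2:** Let $A$ be any matrix of rank $m$, let $0\le w\le\kappa$, and suppose that some $p\in P(A)$ satisfies
$$q_j\ge w_j+p_j(\kappa-w_j)\quad\text{for all } j.\tag{2.1}$$
If $C(t)\subseteq N$ for all $t\in\mathcal V$, then every vector in the reduced basis of $\mathcal V$ has weight at most $q(N)-\kappa(d-1)$.

**Proof:** We have $J\subseteq N$, and each vector of the reduced basis produces exactly one non-zero in $J$. Its weight is therefore at most $w(N)-w(J)+\kappa$.

For any basis $B$ of $A$, the matrix $WA_{\bullet B}$ has rank $d$. So $B\cap N$ contains a set $J_B$ of $d$ independent columns of $WA$, and
$$\kappa d-w(J)\le\kappa d-w(J_B)\le\sum_{j\in B\cap N}(\kappa-w_j).$$
Average this over a distribution of bases with marginals $p$. By (2.1), the result is $\kappa d-w(J)\le q(N)-w(N)$, and the bound follows. ∎

**Proof of Theorem 2.1:** Define
$$q_j=w_j+\min(w_j,1)(\kappa-w_j).$$
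The witness $p$ has $p_j\le\min(w_j,1)$, so (2.1) holds. Also $q_j\le\kappa$ and $q_j\le(1+\kappa)w_j$.

For each row $i$, find a set $U_i$ minimizing
$$g(U)=q(N(U))-\kappa(|U|-1)$$
over the row sets containing $i$. To do this, join a source to row $i$ with capacity $\infty$ and to every other row with capacity κ. Join each row to the columns of its non-zeros with capacity $\infty$, and join column $j$ to a sink with capacity $q_j$. The cheapest cut with row set $U\ni i$ on the source side has capacity $g(U)+\kappa(m-1)$, so a minimum cut yields $U_i$.

Let $\mathcal C_i$ be the reduced basis of $\operatorname{span}\{e_l\mid l\in U_i\}$, and build $T$ by Lemma 1.2. By Lemma 2.2, row $i$ of $T$ weighs at most $g(U_i)$. If $t$ has support $U\ni i$, then Lemma 1.1 gives
$$g(U_i)\le g(U)\le q(C(t))+\kappa\bigl(|N(U)\setminus C(t)|-|U|+1\bigr)\le(1+\kappa)\,\mathrm{wt}(t).\tag{2.2}$$
Finally, the rows of an optimal solution can be permuted so that its diagonal is non-zero. Summing (2.2) over these rows bounds $\mathrm{cost}(T)$. ∎

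The algorithm does not need to know $p$. For realizable weights, $q_j=1-(1-w_j)^2$ is the probability that column $j$ appears in at least one of two independent random bases. If (MP) fails, $T$ is still non-singular, and (2.2) loses only an additive κ for each cancellation beyond the $|U|-1$ allowed by Lemma 1.1.

**Example 2.3:** The heuristic of McCormick and Chang fixes a maximum weight matching and cancels only columns matched to the rows it uses. It has no constant guarantee, even for realizable weights. Let $s\ge2$, and take a matrix with (MP) and the following pattern, where × is a full block.

| | private | $H$ | $L_1$ | $L_2$ |
|---|---|---|---|---|
| number of columns | $R$ | $s$ | $s+1$ | $(s-1)(s+2)$ |
| weight of each | 1 | 1 | $1/(s+1)$ | $1/(s+2)$ |
| $R$ root rows | diagonal | × | 0 | 0 |
| $s$ rows $D_1$ | 0 | × | × | 0 |
| $s$ rows $D_2$ | 0 | × | 0 | × |

These weights are realizable, being the column sums of a fractional row-perfect matching. In it, $D_1$ sends one unit to $L_1$, $D_2$ sends $s-1$ units to $L_2$, and both send the rest to $H$.

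A maximum weight matching sends $D_1$ into $L_1$ and $D_2$ onto $H$. The heuristic therefore leaves all of $H$ or all of $L_2$ in each root row, for a weight of at least $s$. Using $D_1$ to cancel $H$ gives weight 2. For large $R$, the ratio is thus nearly $s/2$ or worse.

## 3. The Factor 1 + κ Cannot Be Improved Unless NP = RP

**Theorem 3.1:** Fix a rational $\kappa\ge1$ and $1\le\alpha<1+\kappa$. Unless NP = RP, no polynomial algorithm approximates WSP within α on instances with (MP) and κ-realizable weights. This holds even with only two distinct weights, and for $\kappa=1$ it holds with realizable weights.

We reduce from Theorem 1.4. Randomness is used only to choose numerical entries satisfying (MP).

Several ingredients have precedents. Cuts balanced within each piece of a graph appear in Khot and Vishnoi (2015), and partial labellings in Trevisan (2012). Cartesian powers are analyzed line by line in, for example, Bonnet (2026). Our last step combines multiplicative weights (see Arora, et al. (2012)) with the rounding idea of Kleinberg and Tardos (2002).

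A *grouped graph* consists of:

- a loopless multigraph whose node set $X$ is partitioned into groups of a common size $s$;
- positive integer node weights $\omega$, constant on each group;
- an integer $a$ with $0<a<s$.

Put $\pi=a/s$ and $\Omega=\omega(X)$. For $S\subseteq X$, let $\mathrm{cut}(S)$ count the edges leaving $S$, and let $S^+$ be the union of the groups meeting $S$. Define
$$\Psi(S)=(1-\pi)\,\omega(S)+\kappa\max\bigl\{\pi\,\omega(X\setminus S^+),\ \ \pi\Omega-\omega(S)+\mathrm{cut}(S)\bigr\}.\tag{3.1}$$
Call $S$ *balanced* if it has exactly $a$ nodes in each group. In that case $\Psi(S)=\pi(1-\pi)\Omega+\kappa\,\mathrm{cut}(S)$.

**Lemma 3.2:** From a grouped graph we can construct a WSP instance in randomized time polynomial in Ω and the number of edges. Except with exponentially small probability, it is an instance of the kind in Theorem 3.1, and from any α-approximate solution we can read off a set $S$ with
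$$\Psi(S)\le\alpha\bigl(\Psi(S^*)+\kappa+1\bigr)\quad\text{for every balanced } S^*.$$

**Proof:** There are $R$ *root rows*, and each node $x$ has $\omega_x+\deg x$ *node rows*. Let $m$ be the total number of rows and put $\Delta=sm$. The columns are as follows.

| Type | Number | Weight | Non-zero in |
|---|---|---|---|
| private | one per root row | κ | that root row |
| demand | $a\omega_x$ for a group with node weight $\omega_x$ | κ | all root rows and all rows of the group |
| link | two per edge $xy$, one owned by each end | κ | all rows of $x$ and of $y$ |
| light | $(1-\pi)\omega_x\Delta$ per node $x$ | $1/\Delta$ | all rows of $x$ |

Columns of the first three types are *heavy*. There are $\pi\Omega$ demand columns in all. A row of $x$ has weight $\kappa(a\omega_x+2\deg x)+(1-\pi)\omega_x$, which does not depend on $R$. Let $R$ be the total weight of the node rows, rounded up.

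Choose the non-zeros independently and uniformly from $\{1,\dots,\Lambda\}$. A square submatrix with a perfect matching has a determinant that is a non-zero polynomial of degree at most $m$. By the Schwartz–Zippel lemma, (MP) fails with probability at most $2^{m+n}m/\Lambda$. This is exponentially small for a suitable Λ with polynomially many bits. Assume from now on that (MP) holds.

*The weights.* Match each root row to its private column, and match $\deg x$ rows of $x$ to the link columns owned by $x$. Let each of the other $\omega_x$ rows of $x$ spread π evenly over the demand columns of its group, and $1-\pi$ evenly over its light columns. This fractional row-perfect matching has column sums $p_j=1$ on heavy columns and $p_j=1/\Delta$ on light ones. It is a convex combination of row-perfect matchings, whose column sets are bases by (MP). So $p\in P(A)$ and $p\le w\le\kappa$, with $w=p$ when $\kappa=1$.

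*An upper bound on OPT.* Let $S^*$ be balanced. Its rows match perfectly to the demand columns together with the link columns owned by $S^*$. By (MP), we can use these rows to clear all those columns in any root row. What remains lies in one private column, $\mathrm{cut}(S^*)$ link columns, and the light columns of $S^*$. Its weight is at most $\Psi(S^*)+\kappa$. Doing this for every root row and leaving the node rows alone gives a triangular, non-singular $T$. Hence
$$\mathrm{OPT}\le R\bigl(\Psi(S^*)+\kappa+1\bigr).\tag{3.2}$$

*A lower bound for one row.* Suppose that the support $U$ of $t$ contains $b\ge1$ root rows. Let $S$ be the set of nodes with a row in $U$, and let $\deg S$ be the sum of their degrees. We claim that $\mathrm{wt}(t)\ge\Psi(S)$.

The set $N(U)$ contains $b+\pi\Omega+\deg S+\mathrm{cut}(S)$ heavy columns, while $|U|\le b+\omega(S)+\deg S$. By Lemma 1.1, $C(t)$ contains at least $\pi\Omega-\omega(S)+\mathrm{cut}(S)+1$ heavy columns.

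Next, let $t'$ be $t$ with its node coordinates set to zero. The vectors $tA$ and $t'A$ agree on the $b$ private columns and on the demand columns of groups missing $S$. By Lemma 1.1 applied to $t'$, at most $b-1$ of these entries vanish. So $C(t)$ also contains at least $\pi\,\omega(X\setminus S^+)+1$ heavy columns.

Finally, fewer than $m$ light columns of $S$ are cancelled, so those in $C(t)$ weigh at least $(1-\pi)\omega(S)-1$. Since $\kappa\ge1$, the claim follows.

In a non-singular $T$, the $R$ columns indexed by root rows are independent. Hence at least $R$ rows of $T$ use a root row, and the lightest of them gives a set $S$ with $\Psi(S)\le\mathrm{cost}(T)/R$. Now apply (3.2). ∎

We next fix some constants, depending only on α and κ. Put $\beta=\min\{1-\pi,\kappa\pi\}$. At $\pi=1/(1+\kappa)$ we have $\beta=(1+\kappa)\pi(1-\pi)$. We can therefore choose a nearby dyadic $\pi=a/2^h$ and a rational $\gamma\in(0,1)$ such that
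$$\alpha\bigl(\pi(1-\pi)+\gamma\bigr)\le\beta(1-\gamma).\tag{3.3}$$
Set $\lambda=\lceil(\kappa h+\kappa+1)/\gamma\rceil$ and $\delta=\gamma/(h2^h)$.

A *partial labelling* of $G=(V,E)$ is a map $y:V\to\{0,\pm1\}$. An edge $uv$ is *bad* for $y$ if $y_u+y_v\ne0$.

**Lemma 3.3:** Let $c\ge1$ be an integer with $\mathrm{uncut}(G)\le c$, and let μ be positive integer node weights with sum $M$. In time polynomial in $|V|$, $c$ and $M$ we can construct a grouped graph such that any set $S$ as in Lemma 3.2 yields a partial labelling $y$ with
$$\mu(\operatorname{supp}y)\ge\delta M\quad\text{and at most } 2\lambda c/\delta \text{ bad edges}.\tag{3.4}$$

**Proof:** Let $H$ have node set $V\times\{\pm1\}$, with an edge from $(u,\sigma)$ to $(v,-\sigma)$ for each $uv\in E$ and each sign σ. Put $X=(V\times\{\pm1\})^h$. A group consists of the $2^h$ nodes $((v_1,\sigma_1),\dots,(v_h,\sigma_h))$ with given $v_1,\dots,v_h$. Each of them has weight $\lambda c\prod_l\mu(v_l)$, so $\Omega=\lambda c(2M)^h$.

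A *line* $L$ is a subset of $X$ obtained by fixing all coordinates but one. Let $\mu_L$ be the product of $\mu(v_l)$ over its fixed coordinates. On each line we place $M\mu_L$ copies of every edge of $H$. Thus
$$\sum_L\mu_L=h(2M)^{h-1},\qquad\mathrm{cut}(S)=M\sum_L\mu_L\,\mathrm{cut}_H(S\cap L).\tag{3.5}$$

Let $\xi:V\to\{\pm1\}$ attain $\mathrm{uncut}(G)$, and fix any $F\subseteq\{\pm1\}^h$ with $|F|=a$. Let $S^*$ consist of the nodes with $(\sigma_1\xi(v_1),\dots,\sigma_h\xi(v_h))\in F$. This set is balanced. Along a line, membership in $S^*$ depends only on $\sigma\xi(v)$. So an edge of $H$ coming from $uv$ can be cut only if $\xi(u)=\xi(v)$. This gives $\mathrm{cut}_H(S^*\cap L)\le2c$, and by (3.5), $\mathrm{cut}(S^*)\le h\Omega/\lambda$.

Since $\Omega\ge\lambda$, the choice of λ gives $\Psi(S^*)+\kappa+1\le(\pi(1-\pi)+\gamma)\Omega$. By (3.3), the set $S$ has $\Psi(S)\le\beta(1-\gamma)\Omega$. The two terms of the maximum in (3.1) now give
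$$\beta\bigl(\Omega-\omega(S^+\setminus S)\bigr)\le\beta(1-\gamma)\Omega,\qquad\kappa\bigl(\pi\Omega-\omega(S)+\mathrm{cut}(S)\bigr)\le\kappa\pi\Omega.$$
It follows that
$$\omega(S^+\setminus S)\ge\gamma\Omega\quad\text{and}\quad\mathrm{cut}(S)\le\Omega.\tag{3.6}$$

Identify each line $L$ with the nodes of $H$, and define $y^L_v=\mathbf 1_S(v,+)-\mathbf 1_S(v,-)$. Then
$$y^L_u+y^L_v=\bigl(\mathbf 1_S(u,+)-\mathbf 1_S(v,-)\bigr)+\bigl(\mathbf 1_S(v,+)-\mathbf 1_S(u,-)\bigr),$$
so $y^L$ has at most $\mathrm{cut}_H(S\cap L)$ bad edges.

Call a group *split* if it meets both $S$ and its complement. By (3.6), the products $\prod_l\mu(v_l)$ sum to at least $\gamma M^h$ over the split groups. A split group has two nodes that differ in one sign and are separated by $S$. These give a pair $(L,v)$ with $y^L_v\ne0$ and $\mu_L\mu(v)=\prod_l\mu(v_l)$. The pair determines the group, so
$$\sum_L\mu_L\,\mu(\operatorname{supp}y^L)\ge\gamma M^h.$$

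Draw $L$ with probability proportional to $\mu_L$. The quantity $\mu(\operatorname{supp}y^L)/M$ lies in $[0,1]$ and has mean at least $2\delta$. By (3.5) and (3.6), $\mathrm{cut}_H(S\cap L)$ has mean at most $2\lambda c$, so it exceeds $2\lambda c/\delta$ with probability at most δ. Some line therefore satisfies (3.4), and we find it by trying them all. ∎

**Proof of Theorem 3.1:** Suppose that an α-approximation exists. Take $(G,c)$ from Theorem 1.4 with $K=\lceil16\lambda/\delta^2\rceil$. We may assume $c\le|E|$. Put $\nu=|V|$ and perform $\rho=\lceil(8/\delta)\ln\nu\rceil$ rounds.

In each round, let $n_v$ count the earlier rounds whose labelling was non-zero at $v$, and set
$$z_v=2^{-n_v},\qquad\mu(v)=\left\lceil\frac{2\nu}{\delta}\cdot\frac{z_v}{z(V)}\right\rceil.$$
Apply Lemmas 3.2 and 3.3, stopping the approximation algorithm if it exceeds its time bound. Accept if every round produces a labelling satisfying (3.4). Since $M\le2\nu/\delta+\nu$, this takes polynomial time. If $\mathrm{uncut}(G)\le c$, we accept with high probability.

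Conversely, suppose that we accept. In each round the support $Y$ of the labelling has $\mu(Y)\ge\delta M\ge2\nu$. Rounding contributes at most ν to this, so $z(Y)\ge(\delta/2)z(V)$. Thus each round multiplies $z(V)$ by at most $1-\delta/4$. At the end,
$$2^{-n_v}\le\nu e^{-\delta\rho/4}\le e^{-\delta\rho/8},$$
so every node is labelled in at least $\delta\rho/8$ rounds.

Put the ρ labellings in random order and give each node its first non-zero label. For an edge $uv$, consider the first labelling that is non-zero at $u$ or $v$. Unless $uv$ is bad for it, the two ends receive opposite labels. If $uv$ is bad in $b_{uv}$ rounds, its ends therefore agree with probability at most $8b_{uv}/(\delta\rho)$. Summing over edges gives
$$\mathrm{uncut}(G)\le\frac8{\delta\rho}\cdot\rho\cdot\frac{2\lambda c}\delta\le Kc.$$
We have decided an NP-Hard problem with one-sided error, so NP = RP. ∎

Hardness of the exact problem does not depend on Theorem 1.4.

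**Corollary 3.4:** WSP with (MP) and realizable weights is NP-Hard under randomized reductions.

**Proof:** Take an instance $(V,E)$ of Minimum Bisection, which is NP-Hard (Garey, et al. (1976)). Triple its edges, make $V$ one group, and set $\pi=1/2$, $\kappa=1$ and $\omega\equiv6|E|+6$. A bisection cutting $b$ original edges has $\Psi=\Omega/4+3b$. Every other set has $\Psi\ge\Omega/4+3|E|+3$. Lemma 3.2 with $\alpha=1$ returns a set whose value is at most 2 above that of a minimum bisection, so this set is a minimum bisection. ∎

## 4. Matrices with Exact Entries

Real constraint matrices violate (MP), largely because they contain many small integers. Following Murota and Iri (1985), suppose that every non-zero is declared *exact* or *inexact*, and assume genericity only for the inexact entries. Let $E_i$ be the set of columns where row $i$ has an exact non-zero.

Let $K_j\subseteq\mathbb R^m$ be spanned by the exact part of column $j$, together with the vectors $e_i$ for which $a_{ij}$ is inexact. For a column set $Y$, put $K(Y)=\sum_{j\in Y}K_j$ and $r(Y)=\dim K(Y)$.

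**Mixed Matching Property (MMP):** For every column set $Z$,
$$\operatorname{rank}A_{\bullet Z}=\min_{Y\subseteq Z}\bigl(r(Y)+|Z\setminus Y|\bigr).$$

Whatever the exact entries are, (MMP) holds for almost all values of the inexact ones. The inequality ≤ always holds. By Rado's theorem (see Welsh (1976)), the right side is the size of a largest independent choice of generators from distinct $K_j$, $j\in Z$. A non-zero maximal minor of this choice is a coefficient of the corresponding minor of $A$, viewed as a polynomial in the inexact entries. This gives ≥ generically.

If all entries are inexact, (MP) implies (MMP) by König's theorem. So Theorem 3.1 applies to this class too.

**Theorem 4.1:** Fix an integer $k\ge1$, and let $w$ be κ-realizable.

(a) If (MMP) holds and $w(E_i)\le k$ for every $i$, then WSP has a polynomial $(1+\kappa)$-approximation.

(b) If every row of $A$ has weight at most $k$, then WSP can be solved exactly in polynomial time, with no non-degeneracy assumption.

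For realizable weights, $w(E_i)$ is the expected number of exact entries of row $i$ in a basis. It can be small even if the row is dense.

Compute a witness $p\le w$ and write it as a convex combination of at most $n+1$ bases. Both steps are polynomial, since we can optimize over $P(A)$ greedily (Grötschel, et al. (1988)). Let $\mathcal B$ be the family of the $n^{O(k)}$ bases that are within $2k$ pivots of these. The averaging step in the next lemma is the one Karger (2000) uses for tree packings.

**Lemma 4.2:** For every column set $D$, some $B\in\mathcal B$ satisfies one of the following:

(i) $|B\cap D|\le w(D)-2k$;

(ii) every $t$ with $C(t)\subseteq D$ is spanned by rows $u$ of $A_{\bullet B}^{-1}$ with $C(u)\subseteq D$.

**Proof:** Some basis in the decomposition of $p$ has $|B\cap D|\le p(D)\le w(D)$. While a row of the tableau $A_{\bullet B}^{-1}A$ indexed by $B\cap D$ has a non-zero outside $D$, pivot on that entry. Each pivot lowers $|B\cap D|$ by one, so (i) holds after $2k$ pivots.

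If we stop earlier, all tableau rows indexed by $B\cap D$ vanish outside $D$. When $C(t)\subseteq D$, the expansion $t=(tA_{\bullet B})A_{\bullet B}^{-1}$ uses only the rows indexed by $B\cap D$. This is (ii). ∎

For $B\in\mathcal B$, put $q^B_j=\kappa$ on $B$ and $q^B_j=w_j$ elsewhere. This satisfies (2.1), with the incidence vector of $B$ in place of $p$. Writing $\bar Y$ for the complement of $Y$, define
$$g_B(Y)=q^B(\bar Y)-\kappa\bigl(m-r(Y)-1\bigr).$$
This function is submodular. We can therefore find in polynomial time a minimizer $Y_{B,i}$ over the subsets of $\{j\mid a_{ij}=0\}$. The space $K(Y_{B,i})^\perp$ contains $e_i$. By Lemma 2.2, the vectors in its reduced basis weigh at most $g_B(Y_{B,i})$.

**Lemma 4.3:** Assume (MMP). If $t_i\ne0$, then $g_B(Y_{B,i})\le q^B(C(t)\cup E_i)$.

**Proof:** Let $Z$ be the complement of $C(t)$, and let $Y$ attain the minimum in (MMP). Then
$$r(Y)+|Z\setminus Y|=\operatorname{rank}A_{\bullet Z}\le m-1.$$
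Also $\operatorname{rank}A_{\bullet Y}\ge\operatorname{rank}A_{\bullet Z}-|Z\setminus Y|=r(Y)$, so the columns in $Y$ span $K(Y)$. Hence $t$ is orthogonal to $K(Y)$. As $t_i\ne0$, no column of $Y$ has an inexact entry in row $i$.

Thus $Y\setminus E_i$ is feasible in the minimization. Using $q^B\le\kappa$, we get
$$g_B(Y\setminus E_i)\le q^B(C(t)\cup E_i)+\kappa|Z\setminus Y|-\kappa\bigl(m-r(Y)-1\bigr)\le q^B(C(t)\cup E_i).\qquad∎$$

**Proof of Theorem 4.1:** Let $\mathcal C$ contain the rows of $A_{\bullet B}^{-1}$ for all $B\in\mathcal B$. For (a), add the reduced bases of all the spaces $K(Y_{B,i})^\perp$. We verify the hypothesis of Lemma 1.3 for a vector $t\ne0$ of weight τ.

**Case 1** ($\tau\le k$): Apply Lemma 4.2 to $D=C(t)$. Alternative (i) is impossible, so $t$ is spanned by members of weight at most τ.

**Case 2** ($\tau>k$): For (b), Case 1 applies to every $e_i$, so the members of weight at most $k$ span $\mathbb R^m$. Thus Lemma 1.3 applies with $\alpha=1$.

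For (a), apply Lemma 4.2 to $D_i=C(t)\cup E_i$ for each $i$ with $t_i\ne0$. If (ii) occurs for some $i$, then $t$ is spanned by members of weight at most $\tau+k\le(1+\kappa)\tau$. Otherwise each such $i$ has a basis $B\in\mathcal B$ with
$$q^B(D_i)\le w(D_i)+\kappa|B\cap D_i|\le(1+\kappa)(\tau+k)-2\kappa k\le(1+\kappa)\tau.$$
By Lemma 4.3, $e_i$ is then spanned by members of weight at most $(1+\kappa)\tau$. This holds for every $i$ in the support of $t$, so it holds for $t$. ∎

## 5. Making the Worst Basis Sparse

Without a forecast of which columns will be basic, we may ask for all bases to be sparse at once.

**Worst Basis Sparsity Problem (WBSP):** Let $\mathcal F$ be either the family of all bases of $A$ or a non-empty explicit list of bases. Find a non-singular $T$ minimizing the largest number of non-zeros in $TA_{\bullet B}$ over $B\in\mathcal F$.

**Theorem 5.1:** Assuming (MP), WBSP has a polynomial algorithm with factor $2e/(e-1)<3.17$. For explicit lists, no constant below 2 is attainable unless NP = RP.

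**Proof:** We use a linear relaxation with threshold rounding, in the manner of Lovász (1983). Fix any $B_0\in\mathcal F$. Take variables $x_{il},z_{ij}\in[0,1]$, with $x_{ii}=1$ and with $z_{ij}\ge x_{il}$ whenever $a_{lj}\ne0$. Minimize Φ subject to
$$\sum_i\Bigl(\sum_{j\in B\cup B_0}z_{ij}-\sum_lx_{il}+1\Bigr)\le\Phi\quad\text{for all } B\in\mathcal F.$$
These constraints can be separated by scanning the list or by the Greedy Algorithm, so the program is solvable in polynomial time.

Let $t^1,\dots,t^m$ be the rows of an optimal solution of WBSP, ordered so that the support $U^i$ of $t^i$ contains $i$. Let $x_{i\bullet}$ and $z_{i\bullet}$ be the incidence vectors of $U^i$ and $N(U^i)$. By Lemma 1.1, the $i$th summand is at most $|C(t^i)\cap(B\cup B_0)|$. So the minimum Φ is at most twice the optimum of WBSP.

Take an optimal $(x,z)$, with each $z_{ij}$ as small as $x$ permits. For $0<\theta\le1$, put $U_i(\theta)=\{l\mid x_{il}\ge\theta\}$. Then $N(U_i(\theta))=\{j\mid z_{ij}\ge\theta\}$. Define
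$$f(\theta)=\sum_i\bigl(|N(U_i(\theta))\cap B_0|-|U_i(\theta)|+1\bigr),\qquad\ell=\max_{B\in\mathcal F}\sum_i\sum_{j\in B\setminus B_0}z_{ij}.$$
Since $B_0$ is a basis, $f\ge0$. The constraints give $\int_0^1f(\theta)\,d\theta+\ell\le\Phi$.

For $U=U_i(\theta)$, choose $J\subseteq B_0$ with $A_{UJ}$ non-singular. Let $\mathcal C_i$ consist of the rows of $A_{UJ}^{-1}$, padded with zeros. Each of these produces at most $|N(U)\cap(B\cup B_0)|-|U|+1$ non-zeros in $B$. Lemma 1.2 therefore gives a solution of value at most $f(\theta)+\ell/\theta$. Now
$$\int_{1/e}^1\Bigl(f(\theta)+\frac\ell\theta\Bigr)d\theta\le\Phi,$$
so some θ gives value at most $\Phi/(1-1/e)$. It suffices to try the positive values among the $x_{il}$.

For the lower bound, take an instance from Lemma 3.2 with $\kappa=1$. Here $w\in P(A)$ and $\Delta w$ is integral. By matroid partition (Edmonds (1965)), we can write $w$ as the average of bases $B_1,\dots,B_\Delta$. Form the block diagonal matrix with Δ copies of $A$, which again has (MP). List Δ bases, the $r$th of which uses $B_{r+l}$ in block $l$, with indices taken modulo Δ.

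Using an optimal WSP solution in each block puts exactly $\Delta\cdot\mathrm{OPT}$ non-zeros in every listed basis. Conversely, let $T'$ have WBSP value $v$. Averaging over the list shows that its non-zeros have total $w$-weight at most $v$. Some block thus carries weight at most $v/\Delta$. Restrict the rows of $T'$ to that block and choose $m$ independent ones. This is a WSP solution of cost at most $v/\Delta$. So a factor below 2 for WBSP would give the same factor on the hard instances of Theorem 3.1. ∎

## 6. Conclusions and Extensions

Under (MP), the fact that the weights come from a distribution on bases is enough to make WSP approximable within 2. This is best possible unless NP = RP. The algorithm makes one minimum cut calculation per row, as the unweighted algorithm does, with capacity $2w_j-w_j^2$ on column $j$.

Realizable weights also arise outside the Simplex Algorithm. For a positive diagonal matrix $D$, the leverage scores of the columns of $AD$ are the marginals of the distribution that draws $B$ with probability proportional to $\det((AD)_{\bullet B})^2$. Our algorithms for realizable weights therefore also apply to the expected number of non-zeros in a sample of columns drawn by leverage scores.

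Three questions remain open. We do not know the best factor for WBSP, and for the family of all bases we have no hardness result. We do not know the threshold for WSP when all probabilities are bounded away from 1. Finally, our analysis counts non-zeros only, and leaves open how to control the condition number of $T$ and the fill-in during factorization at the same time.
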